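\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dP}{d_{\Pcal}}
\newcommand{\dL}{d_{\Lcal}}
\newcommand{\Qint}{Q^{\eps}_{\mathrm{int}}}
\newcommand{\Sint}{S^{\eps}_{\mathrm{int}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Opportunistic Approachability Without Epochs}
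\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{opportunistic approachability}, a learner must drive its average payoff to a target set determined by the actions that the adversary actually uses. \citet{marinov} proved that this can be done at rate $\tilde O(T^{-1/4})$ efficiently and at rate $\tilde O(T^{-1/3})$ inefficiently, by nesting two online learners on different timescales. We give a one-page proof of the $T^{-1/3}$ rate whose only outside ingredient is the minimax theorem. It needs no epochs, no discretization and no regret bounds. It also removes the logarithmic factors, and its algorithm runs in randomized polynomial time. Small changes to the same argument give the deterministic efficient $T^{-1/4}$ rate, the guarantees in the presence of outliers, and the $T^{-1/2}$ rate against a two-dimensional adversary.
\end{abstract}

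\section{Introduction}

The approachability theorem of \citet{blackwell} tells a learner in a repeated game with vector payoffs $u(p,\ell)$ where it can force its average payoff to go. If the learner has a response $p^*(\ell)\in\Pcal$ to each adversary action $\ell\in\Lcal$, then it can approach the convex hull of the payoffs $u(p^*(\ell),\ell)$, although it never sees $\ell$ before moving.

\citet{bms} asked for more. If the adversary happens to stay in a convex set $Q\subseteq\Lcal$ that is unknown to the learner, the average payoff should approach the smaller set
\[
S(Q)=\conv\{u(p^*(\ell),\ell)\mid \ell\in Q\}.
\]
Their solution uses calibrated forecasts. \citet{marinov} avoided calibration and proved rates that are polynomial in the horizon $T$ and in $\dP=\dim\Pcal$: an efficient algorithm has rate $\tilde O(\dP^{1/2}T^{-1/4})$, and an exponential-time algorithm has rate $\tilde O(\dP^{1/3}T^{-1/3})$. The proof of the faster rate divides time into epochs and runs gradient descent across them. Within each epoch it runs an experts algorithm on a net of $\Pcal$, and invokes the path-length regret bound of \citet{chen}. We show that one telescoping sum can replace all of this.

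\subsection{Our Results and Technical Overview}

Our main result (\textbf{Theorem~\ref{thm:strict}}) is that a three-step algorithm brings the average payoff $\bar u_T$ within distance
\[
17\,(\dP/T)^{1/3}
\]
of $S(\conv\{\ell_1,\dots,\ell_T\})$. Its proof consists of Lemmas~\ref{lem:general} and~\ref{lem:gibbs} and a quadratic inequality. The algorithm has a randomized polynomial-time implementation (Lemma~\ref{lem:implement}). The table lists this result and its variants next to the theorems they reprove, numbered as in the arXiv version of \citet{marinov}.

\begin{center}
\begin{tabular}{llll}
\hline
Setting & Rate, up to a constant & Here & Marinov et al.\\
\hline
Strict & $\dP^{1/3}T^{-1/3}$ & Thm.~\ref{thm:strict} & Thm.~4.2\\
$\eps$-fraction of outliers & $\dP^{1/3}T^{-1/3}+(\eps\dL)^{1/3}$ & Thm.~\ref{thm:stat} & Thm.~4.3\\
Either one, without sampling & $\dP^{1/2}T^{-1/4}+(\eps\dL)^{1/3}$ & Thm.~\ref{thm:det} & Thms.~3.3, 3.6\\
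Strict, $\dL\le 2$ & $T^{-1/2}$ & Thm.~\ref{thm:plane} & Thm.~5.3\\
\hline
\end{tabular}
\end{center}

Here $\dL=\dim\Lcal$. Marinov et al.\ print the outlier term as $(\eps\dP)^{1/3}$. Their proof applies Helly's theorem to the adversary's actions, so the dimension it yields is $\dL$, and Lemma~\ref{lem:lower} shows that the statement with $\dP$ is false. We therefore prove the statement with $\dL$.

The idea is as follows. The learner tracks the accumulated difference $\lambda_t$ between its payoffs and some points of the target set, scaled by a step size $\eta$. It scores an action $p$ by the largest payoff $F_t(p)$ in direction $\lambda_t$ that any \emph{past} adversary action would produce, and plays the mean of the density proportional to $e^{-F_t}$. This is nearly minimax play unless the new adversary action is worse than all the earlier ones. In that case the new action raises the potential $-\log\int e^{-F_t}$. The potential can fall only when $\lambda_t$ moves, and then by at most $2\eta$ per round. This limits the total damage from new actions.

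We do not revisit the separate result of Marinov et al.\ for scalar payoffs, and their question of whether $T^{-1/2}$ is attainable in every dimension is not settled here. Their $T^{-1/4}$ algorithm also remains cheaper per round than ours, which stores the history.

\subsection{Related Work}

\paragraph{Algorithms for Approachability}
The vector $\lambda_t$, the maximin choice of target point and the recursion for $\|\lambda_t\|^2$ are those of the response-based algorithm of \citet{bs}, which assumes that $Q$ is known. See \citet{anagnostides} for a recent application of it. \citet{mps} handle unknown games by running regret minimizers in blocks. The closest work is that of \citet{marinov}. From it we take the maximum over past actions as a surrogate loss, the maximin target over the observed hull, and the use of Helly's theorem for outliers. They freeze the direction during an epoch and then restart the inner learner. Our new step is to let the direction move in every round and to charge its movement to a potential that is never reset.

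\paragraph{Potentials and Convex Geometry}
Inequality~\eqref{eq:kv} is due to \citet{kv} for linear functions, and \citet{dkl} give a version for convex functions. We include a short proof. Inequality~\eqref{eq:hedge} is the usual one-step estimate for exponential weights \citep{fs}, and Lemma~\ref{lem:quad} is the usual stability argument for a regularized minimizer. Charging movement to mean width, as we do in Theorem~\ref{thm:plane}, is familiar from nested convex body chasing \citep{bklls}. The trimmed hulls of Section~\ref{sec:stat} are the zonoid regions of \citet{km}.

\section{Model and Preliminaries}

\subsection{Notation}

Let $[T]=\{1,\dots,T\}$ and $x_+=\max\{x,0\}$. The norm $\|\cdot\|$ is Euclidean, $B(r)$ is the ball of radius $r$ about the origin, and $\|\cdot\|_\infty$ is the supremum norm of a function on $\Pcal$.

\subsection{Finite Time Opportunistic Approachability}

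We work in the model of \citet{marinov}. The action sets $\Pcal\subset\R^{\dP}$ and $\Lcal\subset\R^{\dL}$ are compact and convex, with $\dP,\dL\ge1$ and $B(1)\subseteq\Pcal\subseteq B(\dP)$. The payoff $u:\Pcal\times\Lcal\to\R^d$ is bi-affine and satisfies $\|u\|\le1$. Each $u(\cdot,\ell)$ is then $1$-Lipschitz, because its linear part sends a unit vector $v$ to $\frac12(u(v,\ell)-u(-v,\ell))$. The response function $p^*:\Lcal\to\Pcal$ is arbitrary.

In round $t\in[T]$ the learner picks $p_t\in\Pcal$ and then sees $\ell_t\in\Lcal$. Write $\bar u_T=\frac1T\sum_t u(p_t,\ell_t)$ and $Q_t=\conv\{\ell_1,\dots,\ell_t\}$.

\begin{definition}[Strict and statistical targets]
The target of a \emph{strictly} opportunistic learner is $S(Q_T)$. The target of an \emph{$\eps$-statistically} opportunistic learner is $\Sint=S(\Qint)$, where
\[
\Qint=\bigcap_{R\subseteq[T],\ |R|\le\eps T}\conv\{\ell_t\mid t\in[T]\setminus R\}.
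\]
\end{definition}

The strict case is $\eps=0$. The learner knows $T$ and $\eps$, and our bounds hold for every sequence $\ell_1,\dots,\ell_T$ whose target is nonempty. Nonemptiness is automatic when $(\dL+1)\eps<1$, by Lemma~\ref{lem:helly} with $k=t=T$. The distance from $\bar u_T$ to a nonempty target is always at most $2$.

\subsection{Two Classical Theorems}

The \emph{minimax theorem} says that $\min_x\max_y g(x,y)=\max_y\min_x g(x,y)$ for a bi-affine function $g$ on a product of compact convex sets. \emph{Helly's theorem}, which we need only for outliers, says that finitely many convex subsets of $\R^n$ have a common point if every $n+1$ or fewer of them do.

\section{An Epoch-Free Framework for Opportunistic Approachability}\label{sec:framework}

The learner maintains a vector $\lambda_t\in\R^d$. It defines three functions on $\Pcal$: the loss in round $t$, and the worst-case loss before and after $\ell_t$ is revealed,
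\begin{equation}\label{eq:functions}
f_t(p)=\langle\lambda_t,u(p,\ell_t)\rangle,\qquad
F_t(p)=\max_{\ell\in Q_{t-1}}\langle\lambda_t,u(p,\ell)\rangle,\qquad
G_t(p)=\max_{\ell\in Q_t}\langle\lambda_t,u(p,\ell)\rangle,
\end{equation}
with $F_1=0$. An \emph{action rule} $A$ maps a convex function on $\Pcal$ to a point of $\Pcal$.

\medskip
\begin{algorithm}[H]
\caption{Epoch-free opportunistic learner}\label{alg:main}
\KwIn{step size $\eta>0$, action rule $A$; initially $\lambda_1=0$}
\For{$t\gets1$ \KwTo $T$}{
Play $p_t=A(F_t)$ and observe $\ell_t$\;
Choose $\ell_t^*\in\argmax_{\ell\in Q_t}\min_{p\in\Pcal}\langle\lambda_t,u(p,\ell)\rangle$ and set $u_t^*=u(p^*(\ell_t^*),\ell_t^*)$\;
Set $\lambda_{t+1}=\lambda_t+\eta\,(u(p_t,\ell_t)-u_t^*)$\;
}
\end{algorithm}
\medskip

Put
\[
M=\max_{t\le T+1}\|\lambda_t\|,\qquad \rho=\frac{M}{\eta T},\qquad e_t=\langle\lambda_t,u(p_t,\ell_t)-u_t^*\rangle_+ .
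\]
Since $\bar u_T-\frac1T\sum_t u_t^*=\lambda_{T+1}/(\eta T)$, the average payoff is within $\rho$ of the average target point, which lies in $S(Q_T)$. So it suffices to bound $\rho$. By the minimax theorem, $\langle\lambda_t,u(p,\ell_t^*)\rangle\ge\min G_t$ for every $p$, and in particular for $p=p^*(\ell_t^*)$. Hence
\begin{equation}\label{eq:error}
e_t\le\bigl(f_t(p_t)-\min G_t\bigr)_+ .
\end{equation}

Call a real functional $\Phi$ a \emph{potential} if $\Phi(F)\le\Phi(G)$ whenever $F\le G$, and $\Phi(F+c)=\Phi(F)+c$ for constants $c$. Its gain in round $t$ is $\Delta_t=\Phi(G_t)-\Phi(F_t)\ge0$.

\begin{lemma}\label{lem:general}
For every action rule and every potential,
\[
\rho^2\le\frac{2}{\eta T^2}\sum_{t=1}^T e_t+\frac4T
\qquad\text{and}\qquad
\sum_{t=1}^T\Delta_t\le4\eta T .
\]
\end{lemma}

\begin{proof}
We have $\|\lambda_{t+1}-\lambda_t\|\le2\eta$, so $\|\lambda_{t+1}\|^2\le\|\lambda_t\|^2+2\eta e_t+4\eta^2$. Summing gives $M^2\le2\eta\sum_t e_t+4\eta^2T$, which is the first claim.

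A potential satisfies $\Phi(G)-\Phi(F)\le\|G-F\|_\infty$. The functions $G_t$ and $F_{t+1}$ are maxima over the same set, so $\|G_t-F_{t+1}\|_\infty\le\|\lambda_t-\lambda_{t+1}\|\le2\eta$. Also $\|G_T-F_1\|_\infty\le\|\lambda_T\|\le2\eta T$. Therefore
\[
\sum_{t=1}^T\Delta_t=\Phi(G_T)-\Phi(F_1)+\sum_{t=1}^{T-1}\bigl(\Phi(G_t)-\Phi(F_{t+1})\bigr)\le4\eta T.\qedhere
\]
\end{proof}

It remains to bound $e_t$ in terms of $\Delta_t$. We will use only that $f_t$ is affine, that the functions in \eqref{eq:functions} are convex, $M$-Lipschitz and bounded by $M$ in absolute value, and that
\begin{equation}\label{eq:k}
(f_t-F_t)_+\le k\,(G_t-F_t).
\end{equation}
For now $k=1$, since $G_t=\max\{F_t,f_t\}$. Larger $k$ will appear in Section~\ref{sec:stat}.

\subsection{Strictly Opportunistic Approachability}

The \emph{Gibbs rule} and its potential are
\[
A(F)=\frac{\int_\Pcal p\,e^{-F(p)}\,dp}{\int_\Pcal e^{-F(p)}\,dp},
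\qquad
\Phi(F)=-\log\int_\Pcal e^{-F(p)}\,dp .
\]

\begin{lemma}\label{lem:gibbs}
Under the Gibbs rule, $f_t(p_t)-\min G_t\le\dP+(k+2M)\Delta_t$.
\end{lemma}

\begin{proof}
Drop the subscript $t$ from $f_t,F_t,G_t,\Delta_t$. Let $\E$ denote expectation under the density proportional to $e^{-F}$ on $\Pcal$, and let $x=(f-F)_+\in[0,2M]$. Since $f$ is affine, $f(p_t)=\E f\le\E F+\E x$. Since $\min F\le\min G$, it suffices to prove
\begin{align}
\E F&\le\min F+\dP,\label{eq:kv}\\
\E x&\le(k+2M)\Delta.\label{eq:hedge}
\end{align}

For \eqref{eq:kv}, translate $\Pcal$ and shift $F$ so that $\min F=F(0)=0$. For $0<a\le1$, convexity gives $a\Pcal\subseteq\Pcal$ and $F(ap)\le aF(p)$. Thus
\[
\int_\Pcal e^{-F}\ \ge\ \int_{a\Pcal}e^{-F}\ \ge\ a^{\dP}\int_\Pcal e^{-aF}.
\]
Equality holds at $a=1$, so the logarithmic derivative of the right side at $a=1$ is nonnegative. That derivative is $\dP-\E F$.

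For \eqref{eq:hedge}, use $G-F\ge x/k$ and the inequalities $y\ge1-e^{-y}\ge y/(1+y)$ for $y\ge0$:
\[
\Delta\ \ge\ 1-e^{-\Delta}\ =\ \E\bigl[1-e^{-(G-F)}\bigr]\ \ge\ \E\,\frac{x}{k+x}\ \ge\ \frac{\E x}{k+2M}.\qedhere
\]
\end{proof}

\begin{theorem}[Strictly opportunistic learner]\label{thm:strict}
Algorithm~\ref{alg:main} with the Gibbs rule and $\eta=(\dP/T)^{1/3}$ satisfies
\[
\dist(\bar u_T,S(Q_T))\le17\,(\dP/T)^{1/3}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:error} and the two lemmas, $\sum_t e_t\le\dP T+4\eta T(1+2M)$. Insert this in the first inequality of Lemma~\ref{lem:general}, and use $M=\eta T\rho$, $\dP/T=\eta^3$ and $1/T\le\eta^2$:
\[
\rho^2\le\frac{2\dP}{\eta T}+\frac{12}{T}+16\eta\rho\le14\eta^2+16\eta\rho .
\]
Hence $\rho\le17\eta$.
\end{proof}

\subsection{Statistically Opportunistic Approachability}\label{sec:stat}

To tolerate outliers, we replace the largest past loss by the mean of the $k$ largest. Equivalently, for $t\ge k$ we replace $Q_t$ by the trimmed hull
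\[
Q_t^k=\Bigl\{\sum_{s\le t}w_s\ell_s\ \Bigm|\ \sum_{s\le t}w_s=1,\ \ 0\le w_s\le1/k\Bigr\}.
\]
Let $m=(\dL+1)\eps T$. When $k$ is large compared with $m$, every point of $Q^k_t$ is close to $\Qint$.

\begin{lemma}\label{lem:helly}
Let $m<k\le t\le T$ and $\ell\in Q_t^k$. There is a point $\ell'\in\Qint$, which can be chosen knowing only $\ell$ and $\ell_1,\dots,\ell_t$, such that $\ell'-\ell\in\frac mk(\Lcal-\Lcal)$.
\end{lemma}

\begin{proof}
Let $w$ be the weights of $\ell$. For $R\subseteq[t]$ with $|R|\le\eps T$, consider the convex set
\[
C_R=\conv\{\ell_s\mid s\in[t]\setminus R\}\cap\bigl(\ell+\tfrac mk(\Lcal-\Lcal)\bigr).
\]
The union of at most $\dL+1$ such sets $R$ has weight $a\le m/k<1$. Write $\ell=(1-a)x+ay$, where $x$ is the weighted mean of the actions with indices outside this union and $y\in\Lcal$. Then $x-\ell=a(x-y)$, so $x$ lies in each of the corresponding sets $C_R$. By Helly's theorem, some $\ell'$ lies in every $C_R$. For any $R\subseteq[T]$ with $|R|\le\eps T$ we have $\ell'\in C_{R\cap[t]}$, so $\ell'\in\Qint$.
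\end{proof}

The \emph{$k$-trimmed} version of Algorithm~\ref{alg:main} is the following. In rounds $t\le k$, set $F_t=G_t=0$ and $u_t^*=u(p_t,\ell_t)$, so that $\lambda_1=\dots=\lambda_{k+1}=0$. In later rounds, use the trimmed hulls in \eqref{eq:functions} and in the choice of $\ell_t^*$. Then apply Lemma~\ref{lem:helly} to $\ell_t^*$ to get $\ell_t'$, and set $u_t^*=u(p^*(\ell_t'),\ell_t')\in\Sint$.

The proof of Lemma~\ref{lem:general} is unchanged. For $t>k$, the value $F_t(p)$ is the mean of the $k$ largest numbers $\langle\lambda_t,u(p,\ell_s)\rangle$ with $s<t$. Exchanging the smallest of these for $f_t(p)$ shows that $G_t\ge F_t+(f_t-F_t)/k$. Also $G_t\ge F_t$, so \eqref{eq:k} holds and Lemma~\ref{lem:gibbs} applies. Two estimates change. First, $\|u(p,\ell_t')-u(p,\ell_t^*)\|\le2m/k$ for every $p$, which adds a term to \eqref{eq:error}. Second, the first $k$ target points are only known to be within distance $2$ of $\Sint$. Thus
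\begin{equation}\label{eq:trim}
e_t\le\bigl(f_t(p_t)-\min G_t\bigr)_++\frac{2Mm}{k},
\qquad
\dist(\bar u_T,\Sint)\le\rho+\frac{2k}{T}.
\end{equation}

\begin{theorem}[Statistically opportunistic learner]\label{thm:stat}
Let $r=\max\{\dP/T,\ (\dL+1)\eps\}^{1/3}$. The $k$-trimmed algorithm with the Gibbs rule, $\eta=r$ and $k=\lceil r^2T\rceil$ satisfies $\dist(\bar u_T,\Sint)\le24r$.
\end{theorem}

\begin{proof}
We may assume $r<1/2$, as the claim is otherwise trivial. Then
\begin{equation}\label{eq:params}
1/T\le r^2,\qquad k/T\le2r^2\le r,\qquad m/k\le r .
\end{equation}
By \eqref{eq:trim} and Lemmas~\ref{lem:general} and~\ref{lem:gibbs}, $\sum_t e_t\le\dP T+4\eta T(k+2M)+2MrT$, and so
\[
\rho^2\le\frac{2\dP}{rT}+\frac{8k+4}{T}+20r\rho\le22r^2+20r\rho .
\]
Hence $\rho\le22r$, and the distance is at most $24r$.
\end{proof}

\section{Efficient Algorithms}\label{sec:efficient}

The Gibbs rule can be approximated in polynomial time by sampling. For an algorithm that is both efficient and deterministic, we use the \emph{quadratic rule} and its potential,
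\[
A(F)=\argmin_{p\in\Pcal}\bigl(F(p)+\|p\|^2\bigr),
\qquad
\Phi(F)=\min_{p\in\Pcal}\bigl(F(p)+\|p\|^2\bigr).
\]

\begin{lemma}\label{lem:quad}
Under the quadratic rule, $f_t(p_t)-\min G_t\le\dP^2+k\Delta_t+M\sqrt{\Delta_t}$.
\end{lemma}

\begin{proof}
Let $q=A(G_t)$. Strong convexity gives $F_t(q)+\|q\|^2\ge\Phi(F_t)+\|q-p_t\|^2$, that is,
\[
\Delta_t\ge\bigl(G_t(q)-F_t(q)\bigr)+\|q-p_t\|^2 .
\]
Both terms are nonnegative. So $f_t(p_t)\le f_t(q)+M\sqrt{\Delta_t}$, and $f_t(q)\le F_t(q)+k\Delta_t$ by \eqref{eq:k}. Finally, $F_t(q)\le G_t(q)\le\Phi(G_t)\le\min G_t+\dP^2$.
\end{proof}

\begin{theorem}[Learner without sampling]\label{thm:det}
Let $r=\max\{\dP^{1/2}T^{-1/4},\ ((\dL+1)\eps)^{1/3}\}$. Use the quadratic rule with $\eta=r^2$, in Algorithm~\ref{alg:main} if $\eps=0$ and in its $\lceil r^2T\rceil$-trimmed version if $\eps>0$. Then $\dist(\bar u_T,\Sint)\le13r$.
\end{theorem}

\begin{proof}
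Again assume $r<1/2$. Then \eqref{eq:trim} and \eqref{eq:params} hold, with $k=1$ and $m=0$ in the strict case. Lemma~\ref{lem:general} and Cauchy--Schwarz give $\sum_t\sqrt{\Delta_t}\le2rT$. By Lemma~\ref{lem:quad}, $\sum_t e_t\le\dP^2T+4k\eta T+4MrT$, and so
\[
\rho^2\le\frac{2\dP^2}{r^2T}+\frac{8k+4}{T}+8r\rho\le22r^2+8r\rho .
\]
Hence $\rho\le11r$, and the distance is at most $13r$.
\end{proof}

Like Marinov et al., we assume that we can project onto $\Pcal$ and evaluate $p^*$. \emph{Polynomial time} means polynomially many arithmetic operations and such calls, as a function of $T$ and the dimensions.

\begin{lemma}\label{lem:implement}
At the cost of doubling the bounds, the strict algorithm of Theorem~\ref{thm:det} runs in deterministic polynomial time, and the algorithm of Theorem~\ref{thm:strict} runs in randomized polynomial time. The latter fails with probability at most $\delta$, for a factor $O(\log(2/\delta))$ in the running time. The same holds for the trimmed versions, apart from the time needed to find the points $\ell_t'$.
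\end{lemma}

The proof is a routine check, given in Appendix~\ref{app:efficient}. Efficiency in the statistical case is thus conditional on computing the target point, as it is for Marinov et al. If $\ell\mapsto u(p^*(\ell),\ell)$ is $c$-Lipschitz, we can use $\ell_t^*$ in place of $\ell_t'$ and skip that computation. The bounds on $\rho$ still hold, and by Lemma~\ref{lem:helly} the final bound grows by at most $c\diam(\Lcal)\,m/k\le c\diam(\Lcal)\,r$.

\section{Discussion on Optimality}

\subsection{Fast Rates in Low Dimensions}

When the adversary's actions lie in a plane, Marinov et al.\ obtain the rate $T^{-1/2}$ by bounding the sum of the squared distances from each action to the previous hull. Their bound has a short proof by support functions, and it fits directly into Lemma~\ref{lem:general}.

\begin{theorem}\label{thm:plane}
If $\dL\le2$, then Algorithm~\ref{alg:main} with $A(F)\in\argmin F$ and $\eta=1$ satisfies $\dist(\bar u_T,S(Q_T))\le17/\sqrt T$. At the cost of doubling the bound, it runs in deterministic polynomial time.
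\end{theorem}

\begin{proof}
Add a dummy coordinate if necessary, so that $\Lcal$ is a planar convex body. By John's theorem, such a body has an affine image between $B(1/2)$ and $B(1)$. In those coordinates $u(p,\cdot)$ is $2$-Lipschitz. For $t\ge2$ let $h_t=\dist(\ell_t,Q_{t-1})$. Then $f_t(p_t)\le F_t(p_t)+2Mh_t\le\min G_t+2Mh_t$, so $e_t\le2Mh_t$. Also $e_1=0$.

Let $\sigma_t(\theta)=\max_{\ell\in Q_t}\langle\ell,(\cos\theta,\sin\theta)\rangle$. The difference $\sigma_t-\sigma_{t-1}$ is nonnegative and $2$-Lipschitz. It equals $h_t$ in the direction from the nearest point of $Q_{t-1}$ to $\ell_t$, so its integral over the circle is at least $h_t^2/2$. These integrals sum to at most $2\pi$, because $\sigma_T\le1$ and $\int\sigma_1=0$. Hence $\sum_t h_t\le\sqrt{4\pi T}\le4\sqrt T$. Lemma~\ref{lem:general} gives $\rho^2\le16\rho/\sqrt T+4/T$, so $\rho\le17/\sqrt T$. The running time is checked in Appendix~\ref{app:efficient}.
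\end{proof}

\subsection{The Dimension in the Outlier Term}

No bound on $\dist(\bar u_T,\Sint)$ that depends only on $T$, $\eps$, $\dP$ and $d$ can tend to zero as $T\to\infty$ and $\eps\to0$. In particular, $(\eps\dL)^{1/3}$ cannot be replaced by $(\eps\dP)^{1/3}$.

\begin{lemma}\label{lem:lower}
Let $n\ge2$, let $\eps=1/(2n)$, and let $T$ be a multiple of $2n$. There is an instance with $\dP=d=1$ and $\dL=n+1$ in which every learner has $\E\dist(\bar u_T,\Sint)\ge1/2$ on some sequence with nonempty target.
\end{lemma}

\begin{proof}
Let $v_1,\dots,v_{n+1}$ be the standard basis of $\R^{n+1}$. Take $\Lcal=\conv\{v_1,\dots,v_n,\pm v_{n+1}\}$, $\Pcal=[-1,1]$, $u(p,\ell)=p$ and $p^*(\ell)=\langle\ell,v_{n+1}\rangle$. In the first half of the game the adversary plays each of $v_1,\dots,v_n$ exactly $\eps T$ times. In the second half it plays $\xi v_{n+1}$, where $\xi$ is a uniformly random sign.

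Removing $\eps T$ rounds can eliminate any one $v_i$ with $i\le n$, but cannot eliminate $\xi v_{n+1}$. So $\Qint=\{\xi v_{n+1}\}$ and $\Sint=\{\xi\}$. The learner's first $T/2$ actions are independent of $\xi$, so $\E\dist(\bar u_T,\Sint)=\E[1-\xi\bar u_T]\ge1/2$. One of the two signs gives the required sequence.
\end{proof}

\appendix
\section{Deferred Proofs from Section~\ref{sec:efficient}}\label{app:efficient}

The running-time claims use two standard algorithmic facts. Neither is used in the proofs of the rates.

\begin{itemize}
\item[(i)] For an $L$-Lipschitz convex function on a convex set of diameter $D$, $n$ steps of projected subgradient descent find a point within $LD/\sqrt n$ of the minimum value. For an $L$-Lipschitz convex--concave game on sets of diameter $D$, averaged projected descent--ascent reaches duality gap $O(LD/\sqrt n)$ \citep[Sections 3.1 and 5.2]{bubeck}.
\item[(ii)] Suppose we have a membership oracle for a convex body $K\subset\R^n$ with $B(1)\subseteq K\subseteq B(D)$, and an evaluation oracle for an $L$-Lipschitz convex function $F$. Then one can sample within total variation distance $\tau$ of the density proportional to $e^{-F}$ on $K$ in time $\mathrm{poly}(n,D,L,1/\tau)$ \citep{lv}.
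\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:implement} and of the running time in Theorem~\ref{thm:plane}]
The bounds are trivial if $\eta>1$, so assume $\eta\le1$. Then $\|\lambda_t\|\le2T$.

We first show that approximate computations suffice. Let the learner play a point of $\Pcal$ within $1/T$ of $A(F_t)$, or, in Theorem~\ref{thm:plane}, a point with $F_t(p_t)\le\min F_t+1$. Let $\ell_t^*$ be feasible and attain the maximin value up to an additive $1$. Update $\lambda_t$ using the points actually chosen. Lemma~\ref{lem:general} is unaffected, and each bound on $e_t$ grows by at most $3$. This adds $6/(\eta T)$ to the bound on $\rho^2$. In each theorem the final inequality has the form $\rho^2\le a+b\rho$ with $6/(\eta T)\le3a$. Replacing $a$ by $4a$ at most doubles the positive root.

We now compute these approximations. The value and a subgradient of $F_t$ at a point are found by sorting $t-1$ numbers. The maximin problem is a bi-affine game between $p\in\Pcal$ and the weight vector $w$. The weights range over a simplex with capped coordinates, onto which we can project in polynomial time. All diameters and Lipschitz constants are polynomially bounded, so (i) finds $\ell_t^*$, as well as the action required for Theorem~\ref{thm:plane}. It also minimizes $F_t(p)+\|p\|^2$ to within $1/T^2$. By strong convexity, the resulting point is within $1/T$ of the one prescribed by the quadratic rule.

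For the Gibbs rule, projection onto $\Pcal$ gives a membership oracle. Apply (ii) with $\tau=1/(4\dP T)$, so that the expectation of a sample is within $1/(2T)$ of $A(F_t)$. By Hoeffding's inequality in each coordinate, the average of $O(\dP^3T^2\log(2\dP T/\delta))$ independent samples is within $1/T$ of $A(F_t)$, except with probability $\delta/T$ conditional on the history. A union bound over the rounds completes the proof.
\end{proof}

\end{document}
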